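# A Short Convergence Proof for a Multiplier Algorithm Based on a Generalized Augmented Lagrangian Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the global convergence theorem for the multiplier algorithm of Zhu, Tang, Wang and Ding. As in their analysis, the problem is smooth and feasible, the objective function is bounded below, and the subproblems are solved globally. The multipliers may be unbounded. One inequality, obtained with the iteration held fixed, shows that every limit point of the iterates is optimal. It also identifies the limit of the objective values in every infinite run, and so yields the necessary and sufficient condition for their convergence to the optimal value. The accompanying theorem on the multipliers, which needs a constraint qualification, is extended from convergent sequences to convergent subsequences.

**Key–Words:** nonconvex optimization, augmented Lagrangian, perturbation function, global convergence

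## 1 Introduction

The method of multipliers replaces a constrained problem by a sequence of unconstrained ones. It is due to Hestenes [7] and Powell [11], and its theory for nonconvex problems was developed by Rockafellar [12] and Bertsekas [1].

The problem studied here is

$$
(P)\qquad \min\ f(x)\quad\text{s.t.}\quad g_i(x)\le 0\ \ (i=1,\dots,m),\qquad h_j(x)=0\ \ (j=1,\dots,l),
$$

with $f,g_i,h_j:\mathbb R^n\to\mathbb R$ continuously differentiable. We write $X$ for its feasible set and $X^*$ for its set of global solutions. For $x\in X$, let $\Lambda(x)$ consist of the pairs $(\lambda,\mu)\in\mathbb R^m_+\times\mathbb R^l$ with

$$
\nabla f(x)+\sum_{i=1}^m\lambda_i\nabla g_i(x)+\sum_{j=1}^l\mu_j\nabla h_j(x)=0,\qquad \lambda_ig_i(x)=0\ \ (i=1,\dots,m).
$$

A KKT point is a point $x\in X$ with $\Lambda(x)\ne\emptyset$.

Convergence to global solutions without a boundedness hypothesis on the multipliers has been proved for several methods; see [3, 9, 13, 15]. Wang and Li [13] also characterized the convergence of the objective values when the iterates diverge. Zhu, Tang, Wang and Ding [14] obtained both kinds of result for a generalization of Rockafellar's augmented Lagrangian. Their main result [14, Theorems 5 and 6] says that their algorithm either stops at a KKT point or generates a sequence $\{x^k\}$ whose limit points are all optimal. In the second case, $f(x^k)$ tends to the optimal value exactly when the perturbation function $v$ is continuous at zero. Their proof locates the level sets of the augmented Lagrangian by contradiction, in three cases. A second contradiction argument, using nearly feasible points matched to the penalty parameters, gives the necessity of continuity.

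Two shorter arguments for related methods are closest to ours.

- Birgin, De Marchi and Mehlitz [2, Lemmas 3.1 and 3.4, Theorem 3.5] write the quadratic augmented Lagrangian as a shifted penalty function and compare each iterate with a feasible point; see also [8, Theorem 4.2]. These results concern limit points only.
- Dolgopolik [5, Lemma 2 and Corollary 1] determines the limit of the objective values for a much wider class of methods. There the vanishing of the constraint violation is a hypothesis, to be verified separately. The sharp upper bound comes from a second comparison, again with a diagonal sequence of nearly feasible points.

A proof assembled from these arguments has three stages: asymptotic feasibility, comparison with feasible points, and the diagonal argument. In this paper we replace all three by one estimate. Suppose that $X\neq\emptyset$ and that $f$ is bounded below. Let $r$ be the largest constraint violation, $c_k$ the penalty parameter, and $\bar v=\lim_{\alpha\downarrow0}v(\alpha)$. Then the iterates satisfy

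$$
f(x^k)+\frac{c_k}{4}\,r(x^k)^2\ \le\ \bar v+\frac2k\qquad(k\ge1). \tag{1}
$$

The simplification comes from the order of the limits. We let the perturbation tend to zero while $k$ is fixed, so nothing has to be matched to $c_k$. Both conclusions about an infinite run can then be read off from (1).

The ingredients are classical. For the quadratic augmented Lagrangian, the role of $\bar v$ as a bound on the dual function goes back to Rockafellar [12]. Completing the square is standard, and Grapiglia and Yuan [6] use it with a lower bound on $f$ to estimate infeasibility. Our contribution is to combine these ideas into (1) for the whole class of functions in [14]. None of the cited results is used in the proofs.

Section 2 states the algorithm and proves its convergence. Section 3 gives three examples, and Section 4 concludes.

## 2 Multiplier Algorithms

Write $t_+=\max\{0,t\}$ and $y=(\lambda,\mu)\in\mathbb R^{m+l}$, and let $\|\cdot\|$ be the Euclidean norm. For $c>0$, the augmented Lagrangian of [14] is

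$$
L(x,y,c)=f(x)+\sum_{j=1}^l\Big(\mu_jh_j(x)+\frac c2h_j(x)^2\Big)+\frac1{2c}\sum_{i=1}^m\Big(\big(\lambda_i+\phi(cg_i(x))\big)_+^2-\lambda_i^2\Big). \tag{2}
$$

The hypotheses on $\phi:\mathbb R\to\mathbb R$ are:

- $(A_1)$ $\phi$ is convex and of class $C^1$;
- $(A_2)$ $\phi(0)=0$ and $\phi'(0)=1$;
- $(A_3)$ $\phi(t)\to-\infty$ as $t\to-\infty$.

The graph of $\phi$ lies above each of its tangents. By $(A_3)$ every tangent therefore has positive slope, and by $(A_2)$ we have $\phi(t)\ge t$. In particular,

$$
\phi\text{ is continuous and nondecreasing},\qquad\phi(0)=0,\qquad\phi(t)\ge t\ \text{ for }t\ge0. \tag{3}
$$

Let $S^*(y,c)$ be the set of global minimizers of $L(\cdot,y,c)$ on $\mathbb R^n$. In this section we assume that

$$
X\ne\emptyset,\qquad f_*:=\inf_{x\in\mathbb R^n}f(x)>-\infty .
$$

**Algorithm 1** ([14]). Write $y^k=(\lambda^k,\mu^k)$.

*Step 0.* Take $x^0\in\mathbb R^n$, $y^0\in\mathbb R^m_+\times\mathbb R^l$, $c_0>0$ and $k=0$.

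*Step 1.* Update the parameters so that

$$
\lambda_i^{k+1}=\big(\lambda_i^k+\phi(c_kg_i(x^k))\big)_+\,\phi'(c_kg_i(x^k))\qquad(i=1,\dots,m), \tag{4}
$$

$$
\mu_j^{k+1}=\mu_j^k+c_kh_j(x^k)\qquad(j=1,\dots,l), \tag{5}
$$

$$
c_{k+1}\ge(k+1)\max\{1,\|\lambda^{k+1}\|^2,\|\mu^{k+1}\|^2\}. \tag{6}
$$

*Step 2.* Choose $x^{k+1}\in S^*(y^{k+1},c_{k+1})$.

*Step 3.* Stop if $x^{k+1}\in X$ and $y^{k+1}\in\Lambda(x^{k+1})$. Otherwise increase $k$ by one and return to Step 1.

**Remark 2.** No assumption has been added to those of [14]. The bound $f_*>-\infty$ is a standing hypothesis there. Feasibility is used there tacitly, and Example 8 shows that it cannot be dropped. As in [14], the theorems concern runs in which the minimizers required by Step 2 exist.

Define the constraint violation and, for $\alpha\ge0$, the perturbation function by

$$
r(x)=\max\{0,g_1(x),\dots,g_m(x),|h_1(x)|,\dots,|h_l(x)|\},\qquad v(\alpha)=\inf\{f(x)\mid r(x)\le\alpha\}.
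$$

Then $r$ is continuous, its zero set is $X$, and $v(0)$ is the optimal value of $(P)$. Since $v$ is nonincreasing, the limit $\bar v=\lim_{\alpha\downarrow0}v(\alpha)$ exists, and

$$
-\infty<f_*\le\bar v\le v(0)<\infty .
$$

**Lemma 3.** *If $y\in\mathbb R^{m+l}$, $c>0$ and $x\in S^*(y,c)$, then*

$$
f(x)+\frac c4\,r(x)^2-\frac{\|y\|^2}{c}\ \le\ L(x,y,c)\ \le\ \bar v .
$$

**Proof.** For $z\in\mathbb R^n$, let $w(z)\in\mathbb R^{m+l}$ have the components $w_i(z)=(\lambda_i+\phi(cg_i(z)))_+$ and $w_{m+j}(z)=\mu_j+ch_j(z)$. Then (2) reads

$$
L(z,y,c)=f(z)+\frac{\|w(z)\|^2-\|y\|^2}{2c}. \tag{7}
$$

We have $ch_j(x)=w_{m+j}(x)-\mu_j$, and $cg_i(x)\le\phi(cg_i(x))\le w_i(x)-\lambda_i$ whenever $g_i(x)\ge0$. Hence

$$
c^2r(x)^2\le\|w(x)-y\|^2\le2\|w(x)\|^2+2\|y\|^2=4c\big(L(x,y,c)-f(x)\big)+4\|y\|^2 .
$$

Dividing by $4c$ gives the left inequality.

If $r(z)\le\alpha$, then (3) gives $|w_p(z)|\le|y_p|+\phi(c\alpha)$ for every $p$. Use this in (7), together with $L(x,y,c)\le L(z,y,c)$, and take the infimum over such $z$:

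$$
L(x,y,c)\le v(\alpha)+\frac1{2c}\sum_{p=1}^{m+l}\Big(\big(|y_p|+\phi(c\alpha)\big)^2-y_p^2\Big).
$$

Letting $\alpha\downarrow0$ gives the right inequality. □

For $k\ge1$, rule (6) gives $c_k\ge k$ and $\|y^k\|^2/c_k\le2/k$. Thus Lemma 3, applied to $x^k\in S^*(y^k,c_k)$, proves (1). The next two theorems contain Theorems 5 and 6 of [14].

**Theorem 4.** *If Algorithm 1 stops, its last iterate is a KKT point of $(P)$. If it does not stop, then $r(x^k)\to0$ and all limit points of $\{x^k\}$ lie in $X^*$.*

**Proof.** The first assertion is the test in Step 3. In an infinite run, (1) gives

$$
r(x^k)^2\le\frac{4(\bar v-f_*+2)}{k}\to0 .
$$

So a limit point $x^*$ has $r(x^*)=0$. By (1) again, $f(x^*)\le\bar v\le v(0)$. Hence $x^*\in X^*$. □

The objective values converge whether or not there is a limit point.

**Theorem 5.** *If Algorithm 1 does not stop, then $f(x^k)\to\bar v$. Consequently, $f(x^k)\to v(0)$ if and only if $v$ is continuous at $0$.*

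**Proof.** By the definition of $v$ and by (1),

$$
v(r(x^k))\le f(x^k)\le\bar v+\frac2k .
$$

Since $r(x^k)\to0$ and $v(0)\ge\bar v$, the left side has lower limit at least $\bar v$. Thus $f(x^k)\to\bar v$. Continuity of $v$ at $0$ means precisely that $\bar v=v(0)$. □

This completes the proof of the main result.

**Remark 6.** (i) A terminal iterate $x^k$ is also a global solution. With $y=y^k$ and $c=c_k$, feasibility and complementarity give $w(x^k)=y^k$. Then (7) and Lemma 3 give $f(x^k)=L(x^k,y^k,c_k)\le\bar v\le v(0)$.

(ii) Lemma 3 and Theorems 4 and 5 use no property of $\phi$ other than (3), and they do not use the updates (4) and (5). They therefore cover $\phi=\sinh$, which is tested numerically in [14] but does not satisfy $(A_1)$.

We turn to the multipliers, under $(A_1)$–$(A_3)$. For $x^*\in X$, put $I(x^*)=\{i\mid g_i(x^*)=0\}$. The Mangasarian–Fromovitz constraint qualification (MFCQ) holds at $x^*$ if the vectors $\nabla h_j(x^*)$ are linearly independent and some $d\in\mathbb R^n$ satisfies

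$$
\langle\nabla g_i(x^*),d\rangle<0\ \ (i\in I(x^*)),\qquad\langle\nabla h_j(x^*),d\rangle=0\ \ (j=1,\dots,l).
$$

The linear independence constraint qualification (LICQ) holds if all the gradients in this display are linearly independent. It implies MFCQ, since the inner products can then be prescribed freely.

Theorem 7 of [14] is the case $K=\{1,2,\dots\}$ of the following statement.

**Theorem 7.** *Suppose that Algorithm 1 does not stop, and that $x^k\to x^*$ along an infinite set $K\subseteq\{1,2,\dots\}$.*

1. *If MFCQ holds at $x^*$, then $\{y^{k+1}\}_{k\in K}$ is bounded and its limit points lie in $\Lambda(x^*)$.*
2. *If LICQ holds at $x^*$, then $\{y^{k+1}\}_{k\in K}$ converges to the unique element of $\Lambda(x^*)$.*

**Proof.** By Theorem 4, $x^*\in X$. For $k\ge1$, the gradient of $L(\cdot,y^k,c_k)$ vanishes at $x^k$. By (4) and (5), this says

$$
\nabla f(x^k)+\sum_{i=1}^m\lambda_i^{k+1}\nabla g_i(x^k)+\sum_{j=1}^l\mu_j^{k+1}\nabla h_j(x^k)=0. \tag{8}
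$$

Put $t=c_kg_i(x^k)$ and $s=(\lambda_i^k+\phi(t))_+$. Convexity and $\phi(0)=0$ give $t\phi'(t)\ge\phi(t)$, so

$$
c_k\lambda_i^{k+1}g_i(x^k)=s\,t\phi'(t)\ge s\,\phi(t)=s(s-\lambda_i^k)\ge-\tfrac14(\lambda_i^k)^2 .
$$

Using $\phi'>0$ and (6), we obtain

$$
\lambda_i^{k+1}\ge0,\qquad\lambda_i^{k+1}g_i(x^k)\ge-\frac1{4k}\qquad(i=1,\dots,m). \tag{9}
$$

Assume MFCQ, and suppose that $\|y^{k+1}\|\to\infty$ along a subsequence of $K$. Passing to a further subsequence, we may assume that $y^{k+1}/\|y^{k+1}\|$ tends to a unit vector $(\tilde\lambda,\tilde\mu)$. Divide (8) and (9) by $\|y^{k+1}\|$ and take limits. From (9) we get $\tilde\lambda\ge0$ and $\tilde\lambda_ig_i(x^*)\ge0$, so $\tilde\lambda_i=0$ for $i\notin I(x^*)$. From (8) we then get

$$
\sum_{i\in I(x^*)}\tilde\lambda_i\nabla g_i(x^*)+\sum_{j=1}^l\tilde\mu_j\nabla h_j(x^*)=0 .
$$

The inner product with $d$ forces $\tilde\lambda=0$, and linear independence then forces $\tilde\mu=0$. This is impossible for a unit vector, so $\{y^{k+1}\}_{k\in K}$ is bounded. By (8), (9) and $g_i(x^*)\le0$, each of its limit points lies in $\Lambda(x^*)$.

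Under LICQ, the set $\Lambda(x^*)$ has at most one element, so part 2 follows from part 1. □

The normalization in this proof is the classical one of [10] and also appears in [14]. For $\phi(t)=t$, estimates like (9) are known; see [4]. Here (9) replaces the recursion for the inactive multipliers in [14]. It involves only one iteration, which is why a convergent subsequence suffices.

## 3 Examples

In each example $n=1$, and $\phi$ is any function satisfying $(A_1)$–$(A_3)$.

**Example 8** (feasibility is needed).

$$
\min\ x^2\quad\text{s.t.}\quad x^2+1=0 .
$$

Take $\mu^0=0$. For every $k\ge1$ we have $\mu^k>0$, so the only minimizer of the subproblem is $x^k=0$. The algorithm does not stop and the iterates converge, although $X^*$ is empty.

**Example 9** (the multipliers can be unbounded).

$$
\min\ \sin x\quad\text{s.t.}\quad x^2\le0 .
$$

The subproblems are coercive, so they have solutions. Since $X=\{0\}$ and $\Lambda(0)=\emptyset$, the algorithm does not stop. Theorem 4 gives $(x^k)^2=r(x^k)\to0$. Equation (8) reads $\cos x^k+2\lambda^{k+1}x^k=0$, so $\lambda^k\to\infty$.

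**Example 10** (the limit can lie below the optimal value).

$$
\min\ \frac{1-x^2}{1+x^4}\quad\text{s.t.}\quad x^2e^{-x^2}\le0 .
$$

Here $X=\{0\}$ and $v(0)=1$. As $\alpha\downarrow0$, the set $\{r\le\alpha\}$ consists of an interval shrinking to $0$ and two half-lines receding to infinity. Hence $\bar v=0$.

For fixed $\lambda\ge0$ and $c>0$, we have $L(x,\lambda,c)=f(x)+O(x^2e^{-x^2})$ as $|x|\to\infty$. So $L$ tends to $0$ through negative values and attains a negative minimum. Since $L(0,\lambda,c)=1$, every minimizer is infeasible, and the algorithm does not stop. Theorem 5 gives $f(x^k)\to0<v(0)$.

## 4 Conclusion

For a feasible problem whose objective is bounded below, and with subproblems solved globally, the primal convergence theory of [14] follows from inequality (1). It gives the optimality of limit points and shows that the objective values of an infinite run tend to $\lim_{\alpha\downarrow0}v(\alpha)$. The continuity criterion only records when this limit equals $v(0)$. Under MFCQ or LICQ, the one-step estimate (9) gives the results on the multipliers along any convergent subsequence of the iterates.
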